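# Exactly Optimal LQG Control with Finite Gain on Every Linear Time-Invariant Plant That a Fallback Controller Stabilizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold switching between an uncertified primary controller and a stabilizing fallback keeps the cost bounded, but its gain is infinite when the primary is destabilizing. We propose a model-free supervisor with finite $\ell_2$ gain, without bias, on every linear time-invariant plant that a given linear fallback stabilizes. The bound does not depend on the order of the plant. If the noise is Gaussian, the primary is stabilizing and one parameter exceeds an explicit level, the supervisor intervenes finitely often and loses nothing in average cost. Exact LQG optimality is therefore compatible with all the stability margins, against time-invariant perturbations, of any stabilizing linear controller. For a linear primary with $m$ inputs, the squared gain on a prescribed uncertainty ball of radius $L$ is $\mathcal O(L^{2(m-1)}\log L)$. An example shows that this order is optimal for $m=1$, and optimal up to the logarithm for $m\ge2$. A variant with a larger gain covers nonlinear and adaptive primaries. The supervisor stores its whole history.

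## 1. Introduction

A high-performance controller can be protected against modeling errors by a supervisor that hands the plant to a conservative fallback when necessary. Lu and Mo (2022c) analyzed such a scheme for partially observed linear-Gaussian systems. Their supervisor falls back when the two candidate inputs differ by more than a threshold $M$. The cost is always $\mathcal O(M^2)$. For a stabilizing primary and a long enough dwell time, the loss caused by switching is $\mathcal O(e^{-cM^2})$.

Bounded cost is much weaker than robust stability. If the primary is destabilizing, an arbitrarily small disturbance grows until it reaches the threshold, so the gain is infinite. One would like a supervisor that keeps both the finite-gain stability of the fallback and the exact cost of the primary. The question is most pointed for the LQG regulator, which has no guaranteed margins (Doyle, 1978).

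A finite-gain supervisor can let the primary spend only a multiple of the disturbance energy, and it does not know that energy. What looks like noise may be an echo of earlier inputs through the unknown plant. When the order is unrestricted, the plant has at least as many unknown coefficients as there are samples. We show that time invariance still limits how much Gaussian noise can be explained as an echo. This leads to the following results.

1. **Safety.** The proposed supervisor has finite gain on every linear time-invariant (LTI) plant stabilized by the fallback, under arbitrary disturbances (Theorem 1).
2. **Efficiency.** Under Gaussian noise, a stabilizing linear primary suffers zero loss once a parameter $\Gamma$ exceeds an explicit level (Theorem 4). Hence an exactly optimal LQG controller can stabilize every LTI plant that the fallback stabilizes (Corollary 5). Theorem 6 treats nonlinear and adaptive primaries with almost surely bounded average power.
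3. **Optimality of the gain.** For an explicit plant, the best squared gain of any optimal controller over an LTI ball of radius $L$ is $\Theta(\log L)$ with one input. With $m$ inputs it is $L^{2(m-1)}$ up to a logarithm. Over a time-varying ball of radius 2 it is infinite (Theorem 8).
4. **Tuning.** A version with no parameter has zero loss for all stabilizing linear primaries. It has finite gain unless the primary loop has a pole on the unit circle. For supervisors that see only the difference of the two inputs, this exception is unavoidable (Theorem 9).

Linear controllers are taken in the observer form of Lu and Mo, with stable internal filters. Zero loss refers to long-run average cost.

### Related works

*Switched control systems.* The primary/fallback architecture appears in Seto et al. (1998) and Wintz et al. (2022). The closest works are Lu and Mo (2022a,b,c), from which we take the architecture, the monitoring of the input difference and the use of a dwell time. They prove bounded cost and a small loss, but no gain bound. Theorem 6 addresses the closing question of Lu and Mo (2022c), on safeguarding adaptive LQG algorithms.

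*Robustness of LQG control.* Loop transfer recovery (Doyle and Stein, 1979) and mixed $H_2/H_\infty$ design (Megretski, 1994; Malik et al., 2024) obtain robustness from linear controllers by giving up nominal cost. For robust stabilization alone, nonlinear controllers bring no advantage against standard unstructured uncertainty (Khargonekar et al., 1987). To our knowledge, exact optimality has not previously been combined with an order-independent gain bound on all plants stabilized by a given controller.

*Finite-gain adaptive control.* Our test uses the least disturbance energy compatible with each candidate model. This idea comes from model validation (Poolla et al., 1994) and from minimax and multiple-model adaptive control (Vinnicombe, 2004; Buchstaller and French, 2016; Kjellqvist and Rantzer, 2022, 2024); see also Chen et al. (2021). These adaptive controllers need no fallback. They rely on finitely many candidate models at a time or on state measurements, and they do not claim optimality under noise.

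*Tools.* Lemma 2 is a finite-horizon version of the Jensen argument behind Bode's sensitivity integral (Sung and Hara, 1988). Theorem 6 uses the energy inequality of the LMS algorithm (Cesa-Bianchi et al., 1996; Hassibi et al., 1996).

### Outline

Section 2 introduces the problem and the supervisor. Section 3 states the results, whose proofs are in the appendices. Section 4 works out an example, and Section 5 concludes.

### Notations

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For a sequence $s$, we write $\|s\|_T^2=\sum_{k=0}^{T-1}|s(k)|^2$ and $s_\tau=s(\tau+\cdot)$.

A causal filter is a power series $H(z)=\sum_jH_jz^j$ in the delay $z$, acting by convolution. It is strictly causal if $H_0=0$. Its norms are $\|H\|_2^2=\sum_j\|H_j\|_F^2$ and $\|H\|_\infty=\sup_{|z|<1}\|H(z)\|$. The symbol $\oint$ denotes the average over $\theta\in[-\pi,\pi]$. A matrix is stable if its spectral radius is less than one.

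## 2. Problem Formulation and Proposed Control Strategy

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$
with $u(k)\in\mathbb R^m$. The supervisor knows neither the matrices nor the dimension of $x$.

For safety, $x(0)$, $w$ and $v$ are arbitrary. For efficiency we use the *Gaussian model*: they are independent, $x(0)$ is Gaussian, and $w,v$ are white Gaussian with zero mean and covariances $W,V\succ0$. With $q=(Q^{1/2}x,R^{1/2}u)$ and $Q,R\succ0$, the cost is
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\|q\|_T^2 .$$

The fallback ($i=0$) and the primary ($i=1$) have the form
$$\xi_i(k+1)=A_i\xi_i(k)+B_iu(k)+F_iy(k),\qquad u_i(k)=K_i\xi_i(k)+D_iy(k),\tag{1}$$
with $\xi_i(0)=0$. Both are driven by the applied input $u$. In Section 3.3 the primary is allowed to be arbitrary. When controller $i$ is in charge, the matrix governing $(x,\xi_i)$ is
$$\mathcal A_i=\begin{bmatrix}A+BD_iC&BK_i\\(F_i+B_iD_i)C&A_i+B_iK_i\end{bmatrix}.$$

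**Assumption 1.** The matrices $\mathcal A_0$ and $A_0$ are stable. When the primary has the form (1), $A_1$ is also stable.

*Remark.* The primary may destabilize the plant. The conditions on $A_0$ and $A_1$ concern only the realization. Any linear controller that stabilizes some plant is detectable, so output injection through $B_i$ makes $A_i$ stable.

Define the proposed and the applied deviations from the fallback by
$$r=u_1-u_0,\qquad d=u-u_0.$$
Regard $d$ as an external input to the fallback loop. The stacked system is block triangular with stable blocks $\mathcal A_0$ and $A_1$. By linearity,
$$r=H_rd+r^0,\qquad y=H_yd+y^0,\qquad q=H_qd+q^0.\tag{2}$$
The superscript $0$ denotes the signal obtained with $d\equiv0$ and the same $x(0),w,v$. The three filters are stable and rational, and $H_r,H_y$ are strictly causal. The last two identities hold for any primary. Closing the loop with $d=r$ gives
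$$\det(I-H_r(z))=\frac{\det(I-z\mathcal A_1)\det(I-zA_0)}{\det(I-z\mathcal A_0)\det(I-zA_1)}.\tag{3}$$

The supervisor monitors a signal $s\in\{r,y\}$. If a candidate $\hat H$ were the true filter from $d$ to $s$, then $s^0$ would equal $s-\hat Hd$. The primary is accepted when its deviation is affordable under every candidate:
$$\|d\|_k^2+|r(k)|^2\ \le\ \inf_{\hat H}\ \psi(\hat H)\,\|s-\hat Hd\|_{k+1}^2 .\tag{4}$$
The infimum is over strictly causal square-summable filters of finite weight $\psi(\hat H)$. By strict causality, the test does not involve $d(k)$.

> **Algorithm 1: Proposed switching control strategy**
>
> **Input:** monitored signal $s$ and weight $\psi$. **Initialize:** $\tau=0$.
>
> For $k=0,1,\dots$:
> 1. If $k<\tau$, apply $u_0(k)$.
> 2. Otherwise, if (4) holds, apply $u_1(k)$.
> 3. Otherwise raise an *alarm*: apply $u_0(k)$ and set $\tau\gets(k+2)^4$.
> 4. Update the controllers with the applied input.

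We measure the size of a candidate by
$$L(\hat H)=2+\|\hat H\|_2,\qquad \Lambda(\hat H)=2+\sum_jj\|\hat H_j\|_F+\sup_\theta\|(I-\hat H(e^{\mathrm i\theta}))^{-1}\|,$$
where $\Lambda=\infty$ if the sum diverges or an inverse does not exist. Three designs will be used.

| Design | $s$ | Weight $\psi$ | Parameters |
|---|---|---|---|
| I: linear primary | $r$ | $\Gamma L^{2(m-1)}\log(\Gamma L^{2m})+\varepsilon L^{5m}$ | $\Gamma\ge20$, $\varepsilon>0$ |
| II: linear primary, no tuning | $r$ | $\Lambda^9$ | none |
| III: arbitrary primary | $y$ | $\Gamma\exp(\Gamma\lVert\hat H\rVert_2^2)$ | $\Gamma>0$ |

In Design III the primary is restarted, with empty memory and fresh randomness, at each resumption time $\tau$.

*Remark.* Test (4) is unchanged when all signals are rescaled, so it needs no knowledge of the noise level. In Designs I and III only $k$ coefficients of $\hat H$ matter, and $\psi$ increases with $\|\hat H\|_2$. The infimum is then a scalar search along a ridge regression path. We make no computational claim for Design II.

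## 3. Theoretical Results

### 3.1 Upper bound on the gain

**Theorem 1.** Let Assumption 1 hold. Let $H$ be the filter from $d$ to $s$ in (2), and suppose $\psi(H)<\infty$. For all $x(0),w,v$ and $T$,
$$\|d\|_T^2\le\psi(H)\|s^0\|_T^2,\qquad \|q\|_T\le\|q^0\|_T+\|H_q\|_\infty\,\psi(H)^{1/2}\|s^0\|_T .\tag{5}$$
The condition $\psi(H)<\infty$ always holds in Designs I and III. In Design II it holds exactly when $\mathcal A_1$ has no eigenvalue on the unit circle.

Since the fallback loop is stable, (5) gives a constant $\gamma$ such that
$$\|q\|_T\le\gamma\,\big(|x(0)|+\|w\|_T+\|v\|_T\big).\tag{6}$$
In particular $J<\infty$ in the Gaussian model, and the state tends to zero under square-summable disturbances.

In Designs I and III, $\gamma$ depends on the plant only through norms of the fallback loop. It is uniform over any set of plants on which those norms are bounded, whatever their orders and time constants. Given a radius $\bar L$, Design I with $\varepsilon=\bar L^{-5m}$ satisfies
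$$\psi(H)\le\Gamma\bar L^{2(m-1)}\log(\Gamma\bar L^{2m})+1\qquad\text{whenever }L(H)\le\bar L.\tag{7}$$

### 3.2 Zero performance loss for linear primary controllers

Safety is built into test (4). The main difficulty is to show that the test lets a good primary through.

**Assumption 2.** The matrix $\mathcal A_1$ is stable.

Let $J_1$ be the cost of the primary alone, and let $\Phi$ be the stationary spectral density of $r$ in that loop. Define
$$P=\oint\operatorname{tr}\Phi,\qquad P_g=\exp\oint\log\operatorname{tr}\Phi,\qquad \kappa=P/P_g\ge1 .$$
Since $\Phi$ is rational, $\kappa$ is finite. We put $\kappa=1$ if $\Phi\equiv0$. For one input, $\kappa$ is the variance of $r$ divided by its one-step prediction error variance.

The analysis uses the geometric mean of a damped Fourier transform:
$$\mathcal M_{t,\ell}(s)=\exp\oint\log\Big(\Big|\sum_{j=0}^{t-1}s(j)e^{-\ell j/t}e^{\mathrm ij\theta}\Big|+t^{1/4}\Big).$$
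The first lemma bounds the residual of every candidate from below by this mean. The second shows that the mean is large for Gaussian signals.

**Lemma 2.** Let $s$ be any sequence in $\mathbb R^m$. Let $\hat H$ be a strictly causal $m\times m$ filter with $L=L(\hat H)<\infty$. For all $t\ge1$ and $\ell>0$,
$$\|s-\hat Hs\|_t\ \ge\ L^{1-m}\mathcal M_{t,\ell}(s)-L\big(e^{-\ell}\|s\|_t+t^{1/4}\big).$$

**Lemma 3.** The function $\log\mathcal M_{t,\ell}$ is $t^{-1/4}$-Lipschitz with respect to $\|\cdot\|_t$. Let $\rho$ be a centered stationary Gaussian process with bounded spectral density $\Phi$ and $P_g>0$. Almost surely, for all large $t$ and all integers $0\le\tau\le t^2$ and $4\le\ell\le t$,
$$\mathcal M_{t,\ell}(\rho_\tau)^2\ge0.13\,P_g\,t/\ell .$$

**Theorem 4.** Let Assumptions 1 and 2 hold in the Gaussian model. Use either Design I with $\Gamma\ge20\kappa$ and any $\varepsilon>0$, or Design II. Then almost surely there are finitely many alarms, and $J=J_1$.

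**Corollary 5.** Fix a nominal plant with the Gaussian model, and a finite-dimensional LTI controller that stabilizes it. There is a causal controller that

1. attains exactly the optimal LQG cost on the nominal plant, and
2. satisfies (5) and (6) on every LTI plant, of any finite order, that the given controller stabilizes.

For any prescribed $\bar L$, it can be chosen to satisfy (7).

*Remark.* The gain in Corollary 5 is generally larger than that of the fallback. What is preserved is the set of stabilized plants. Choosing $\Gamma$ too small can affect efficiency but never safety.

### 3.3 Zero performance loss for arbitrary primary controllers

Now let the primary be any measurable causal policy. It may be nonlinear, randomized or adaptive. Theorem 1 applies to Design III whatever this policy does.

**Theorem 6.** Let Assumption 1 hold in the Gaussian model. Suppose that, for some constant $\bar P>0$, the primary run alone from any initial plant state satisfies
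$$\limsup_{T\to\infty}\|r\|_T^2/T\le\bar P\quad\text{almost surely}.$$
Use Design III with $\Gamma\ge90\bar P/\operatorname{tr}V$. Then almost surely there are finitely many alarms.

The run after the last alarm has each property that the primary has almost surely from every initial state. In particular, if the primary's average cost converges almost surely to a constant $J_1$ from every initial state, then $J=J_1$.

Thus, for large enough $\Gamma$, an almost surely self-optimizing algorithm remains self-optimizing on a plant that satisfies its assumptions. It also acquires finite gain on plants that violate them, provided the fallback stabilizes those plants.

### 3.4 Lower bounds

Consider the following plant, with $x_1,x_2,u,y\in\mathbb R^m$:
$$x_1(k+1)=x_2(k)+u(k)+w_1(k),\qquad x_2(k+1)=w_2(k),\qquad y=-\tfrac14x_2+Su+v.\tag{8}$$
The sensor previews a disturbance, and the strictly causal operator $S$ is an echo from the actuator to the sensor. The nominal model has $S=0$, $W=Q=I$, $R=I$, $V=I/16$ and $x(0)\sim\mathcal N(0,I)$.

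In the nominal model $y$ is white, and the LQG regulator is $u_1=y$ (Appendix G). With the fallback $u_0=0$ we have $\kappa=1$ and $H_r=S$. Put
$$\varphi_1(L)=\log L,\qquad \varphi_m(L)=L^{2(m-1)}\quad(m\ge2).$$

**Lemma 7.** For each $m$ there are constants $c_m,L_m$ with the following property. Let $\bar L\ge L_m$, and let $y$ be standard white Gaussian noise in $\mathbb R^m$. For all large $T$, with probability at least $1/2$, there is a real strictly causal finite impulse response (FIR) filter $S$ such that
$$\max\{L(S),\|S\|_\infty\}\le\bar L,\qquad \|y-Sy\|_T^2\le c_mT/\varphi_m(\bar L).$$

**Theorem 8.** Take any deterministic causal controller that attains the optimal cost on the nominal model (8). Let $\gamma(S)$ be its gain from $v$ to $u$ when $x(0)=0$ and $w=0$.

1. For $\bar L\ge L_m$, some strictly causal FIR filter with $\max\{L(S),\|S\|_\infty\}\le\bar L$ has $\gamma(S)^2\ge c_m'\varphi_m(\bar L)$. Here $c_m'>0$ depends only on $m$.
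2. The gain $\gamma(S)$ is unbounded over strictly causal linear time-varying operators of norm at most 2.

The controller may depend on the model and on $\bar L$. Part 1 therefore shows that (7) has the optimal order for $m=1$. For $m\ge2$ a factor $\log\bar L$ remains between the two bounds. Part 2 shows that time invariance is essential.

**Theorem 9.** Take any deterministic causal supervisor that sees only $r$ and chooses $d(k)\in\{0,r(k)\}$. Suppose that it almost surely intervenes finitely often in every Gaussian loop satisfying Assumptions 1 and 2. Let $H$ be stable, rational and strictly causal, with $I-H$ singular at a point of the unit circle. Then the supervised loop $r=Hd+r^0$ has infinite gain from $r^0$ to $d$.

Hence Design II has finite gain from $r^0$ to $d$ on the largest set of loops possible for such a supervisor.

## 4. Analytical Example

Take (8) with $m=1$. Use Design I with $\Gamma=20$ and $\varepsilon=10^{-30}$. The numbers below follow from the theorems, not from simulation.

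### 4.1 Destabilizing primary controller

The LQG regulator $u=y$ is already destabilized by $S(z)=1.01z$. The supervised regulator has finite gain for every stable LTI echo. If $\|S\|_2\le10^6$, Theorem 1 gives $\psi(S)<614$. The gain from $v$ to $u$ is therefore less than 25 on this whole ball, for echoes of any length.

### 4.2 Stabilizing primary controller

On the nominal plant, the fallback has cost $3$ and the LQG regulator has cost $11/4$. By Theorem 4 the supervised regulator also has cost $11/4$.

An LTI controller that stabilizes the same ball must have $H_\infty$ norm at most $10^{-6}$, by the necessity part of the small gain theorem. By (16) below, its nominal cost exceeds $2.999999$. It gives up essentially the whole benefit of control.

## 5. Conclusion

A model-free supervisor can keep the exact average cost of a stabilizing primary controller under Gaussian noise, while retaining finite gain on every LTI plant that the fallback stabilizes. For linear primaries, the worst-case growth of this gain with the uncertainty radius is determined for one input, and up to a logarithm for several. The supervisor uses its entire history and long dwell times. Reducing these requirements, and bounding the loss over finite horizons, remain open.

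## Appendix A. Proof of Theorem 1

If $\|d\|_T=0$, the first inequality is trivial. Otherwise let $k<T$ be the last time with $d(k)\ne0$. Then (4) held at time $k$, and $d(k)=r(k)$. Taking $\hat H=H$ gives
$$\|d\|_T^2\le\psi(H)\|s^0\|_{k+1}^2\le\psi(H)\|s^0\|_T^2.$$
The second inequality follows from (2). The statements about finiteness follow from the exponential decay of $H_j$ and from (3). ∎

## Appendix B. Proof of Lemma 2

We use the following fact here and in Appendix F.

**(P)** For $0<a<1$ and an integer $t$, multiplying the $j$th Fourier coefficient of a function by $a^{|j-t|}$ does not increase its $L^1$ or $L^\infty$ norm. Indeed, this operation is convolution with a modulated Poisson kernel.

Put $a=e^{-\ell/t}$, $\delta=t^{1/4}$, $f=I-\hat H$ and $s(z)=\sum_{j<t}s(j)z^j$. Write $g(z)=f(z)s(z)=\sum_jg_jz^j$. Then
$$g(az)=\sum_{j<t}(a^j-a^{2t-j})g_jz^j+a^t\sum_{j\ge0}a^{|j-t|}g_jz^j .$$
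On the unit circle, the first sum has $L^2$ norm at most $\|s-\hat Hs\|_t$. By (P) and Cauchy–Schwarz, the second term has $L^1$ norm at most $a^tL\|s\|_t$. Thus
$$\oint|g(ae^{\mathrm i\theta})|\le\|s-\hat Hs\|_t+e^{-\ell}L\|s\|_t .\tag{9}$$

From now on, evaluate all functions at $ae^{\mathrm i\theta}$. The smallest singular value of $f$ lies between $|\det f|/\|f\|^{m-1}$ and $\|f\|$. Hence
$$\frac{|\det f|}{\|f\|^{m-1}}\,(|s|+\delta)\le|g|+\delta\|f\|.$$
Jensen's formula gives $\oint\log|\det f|\ge\log|\det f(0)|=0$. Also $\exp\oint\log\|f\|\le\oint\|f\|\le L$. Taking geometric means, and bounding the one on the right by the arithmetic mean, we get
$$L^{1-m}\mathcal M_{t,\ell}(s)\le\oint|g|+\delta L.$$
Combining this with (9) proves the lemma. ∎

## Appendix C. Proof of Lemma 3

The map $\log(|\cdot|+t^{1/4})$ is $t^{-1/4}$-Lipschitz. The first claim follows by Cauchy–Schwarz and Parseval's identity.

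Let $a=e^{-\ell/t}$ and $Z(\theta)=\sum_{j<t}\rho(\tau+j)a^je^{\mathrm ij\theta}$. The ratio $|Z|^2/\mathbb E|Z|^2$ is a convex combination of $\chi_1^2$ variables. By concavity of the logarithm,
$$\mathbb E\log|Z|^2\ge\log\mathbb E|Z|^2+\mathbb E\log\chi_1^2\ge\log\big(0.2807\,\mathbb E|Z|^2\big).$$

The function $\mathbb E|Z(\theta)|^2$ is the convolution of $\operatorname{tr}\Phi$ with the nonnegative kernel $|\sum_{j<t}a^je^{\mathrm ij\theta}|^2$. This kernel has mass
$$\nu=\sum_{j<t}a^{2j}\ge(1-e^{-8})\frac{t}{2\ell}.$$
Concavity again gives $\oint\log\mathbb E|Z|^2\ge\log(\nu P_g)$. Therefore
$$2\,\mathbb E\log\mathcal M_{t,\ell}(\rho_\tau)\ge\log(0.14\,P_gt/\ell).$$

A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $b$ with probability at most $2e^{-b^2/(2K^2)}$ (Boucheron et al., 2013, Theorem 5.6). The covariance of every window of $\rho$ is at most $\sup_\theta\|\Phi(\theta)\|\,I$. So each inequality in the lemma fails with probability at most $2e^{-c\sqrt t}$, where $c>0$ does not depend on $\tau,\ell,t$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

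## Appendix D. Proofs of Theorem 4 and Corollary 5

Write $H=H_r$. By Assumption 2 and (3), the filter $G=(I-H)^{-1}$ is stable, and $\psi(H)<\infty$ in both designs.

Extend the noises to negative times. Let $\rho^0$ and $\rho$ be the stationary versions of $r$ under the fallback and the primary, respectively. Then $\rho=H\rho+\rho^0$, and $r^0-\rho^0$ decays exponentially.

If $P=0$, the transfer function from $(w,v)$ to $r^0$ vanishes. Since $x(0)$ enters as $w(-1)$ would, we get $r\equiv0$, and there is nothing to prove. So assume $P>0$. Then $P_0=\mathbb E|\rho^0(0)|^2>0$.

Fix a sample path on which Lemma 3 holds and
$$\|\rho\|_T^2/T\to P,\qquad\|r^0\|_T^2/T\to P_0,\qquad|\rho(k)|=\mathcal O(\log(2+|k|)).$$
Almost every path has these properties.

Suppose an alarm occurs at time $k$, and put $\tau=(k+2)^4$. Consider a test at time $T-1$, where $T=\tau+t$ and $t\ge1$, with no further alarm before it. We show that it passes if $k$ is large. Asymptotic notation refers to $k\to\infty$. It may depend on the path, but it is uniform in $t$ and $\hat H$.

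**Step 1: the run is close to stationary.** Let $d^-$ be the restriction of $d$ to $[0,k)$. By Theorem 1, $\|d^-\|_k=\mathcal O(\sqrt k)=\mathcal O(\tau^{1/8})$. Thus $\sum_j|d^-(j)|=\mathcal O(\tau^{1/4})$, and Young's inequality gives
$$\|\hat Hd^-\|_T\le L(\hat H)\,\mathcal O(\tau^{1/4}).\tag{10}$$

We have $d=0$ on $[k,\tau)$ and $d=r$ on $[\tau,T-1)$. On the first $t$ samples, therefore,
$$r_\tau-\rho_\tau=G\big[\,r^0-\rho^0+Hd^--H(\rho\mathbf 1_{(-\infty,\tau)})\,\big]_\tau .$$
Since $H_j$ decays exponentially, the last term in the bracket contributes $\mathcal O(\log\tau)$. Hence
$$\|r_\tau-\rho_\tau\|_t=\mathcal O(\tau^{1/8}).\tag{11}$$
The left side of (4) is consequently
$$E=\|d^-\|_k^2+\|r_\tau\|_t^2=Pt+o(T).$$
Put $N(\hat H)=\|r-\hat Hd\|_T^2$. We must show $\psi(\hat H)N(\hat H)\ge E$ for every candidate.

**Step 2: candidates of large weight.** Let $k_0$ be the first time with $r^0(k_0)\ne0$. Before that time $r=d=0$. So $N(\hat H)\ge|r^0(k_0)|^2$ for every $\hat H$. As $E=\mathcal O(T)$, this settles all candidates with $\psi(\hat H)\ge T^{1.05}$.

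The remaining candidates satisfy
$$L^m=\mathcal O(T^{0.21})\ \text{ in Design I},\qquad L\le\Lambda\le T^{0.12}\ \text{ in Design II}.\tag{12}$$

**Step 3: short runs.** Let $c=\min\{1,P_0/(4P)\}$, and suppose $t\le c\tau$. On $[0,\tau)$ we have $r-\hat Hd=r^0+(H-\hat H)d^-$. By (10) and (12), $N(\hat H)\ge(P_0-o(1))\tau$. This exceeds $E\le P_0\tau/4+o(\tau)$, and $\psi\ge1$.

**Step 4: long runs.** Suppose $t>c\tau$. Then $T=\mathcal O(t)$, and both $E$ and $\|r_\tau\|_t^2$ equal $(P+o(1))t$. Restricting the residual to $[\tau,T)$ and using (10),
$$N(\hat H)^{1/2}\ge\|r_\tau-\hat Hr_\tau\|_t-L\,\mathcal O(t^{1/4}).\tag{13}$$

*Design I.* Let $\lambda=\log(\Gamma L^{2m})\ge\log80$ and $\ell=\lceil\lambda\rceil\le5\lambda/4$. By (12), $\lambda=\mathcal O(\log t)$. Both parts of Lemma 3, together with (11), give
$$\mathcal M_{t,\ell}(r_\tau)\ge\Big(\frac{P_gt}{8\ell}\Big)^{1/2}\ge U:=\Big(\frac{P_gt}{10\lambda}\Big)^{1/2}.$$
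Since $\|r_\tau\|_t^2\le1.1Pt\le0.055\,\Gamma P_gt$,
$$L^me^{-\ell}\|r_\tau\|_t\le(\Gamma e^\lambda)^{-1/2}\|r_\tau\|_t\le(0.55\lambda e^{-\lambda})^{1/2}U\le0.18\,U.$$
Also $L^mt^{1/4}=o(U)$ by (12). Lemma 2 and (13) now yield $N(\hat H)^{1/2}\ge0.8L^{1-m}U$. Therefore
$$\psi(\hat H)N(\hat H)\ge0.64\,\Gamma\lambda U^2=0.064\,\Gamma P_gt\ge1.28Pt>E.$$

*Design II.* Let $\tilde r$ be $r_\tau$ truncated to $t$ samples. By Parseval's identity, the full sequence $(I-\hat H)\tilde r$ has $\ell_2$ norm at least $\|r_\tau\|_t/\Lambda$. Its part at times $\ge t$ has norm at most
$$\sum_j\|\hat H_j\|\sqrt j\,\max_i|\tilde r(i)|\le\Lambda\,\mathcal O(t^{1/8}),$$
by (11). From (12), $\Lambda^2t^{1/4}=o(\sqrt t)$. So (13) gives $N(\hat H)\ge\|r_\tau\|_t^2/(4\Lambda^2)$. Hence $\psi(\hat H)N(\hat H)\ge32\|r_\tau\|_t^2>E$.

**Step 5: the cost.** We have shown that any sufficiently late alarm is the last one. The system is therefore eventually the stable primary loop, and $\|q\|_T^2/T\to J_1$ almost surely. By (6), these variables are bounded in $L^2$ and hence uniformly integrable. Thus $J=J_1$. ∎

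For Corollary 5, realize the given controller as a fallback with $A_0$ stable. Take as primary the LQG regulator built on the steady-state Kalman predictor, for which $A_1$ and $\mathcal A_1$ are stable. Use Design I with $\Gamma=20\kappa$ and $\varepsilon=\bar L^{-5m}$. Theorems 4 and 1 give the two claims. ∎

## Appendix E. Proof of Theorem 6

Put $b=\operatorname{tr}V/(3\bar P)$, so that $\Gamma b\ge30$. Let $\phi(k)=(d(k-1),\dots,d(0),0,\dots)$. Identify a candidate with the matrix $[\hat H_1\ \hat H_2\ \cdots]$, so that $(\hat Hd)(k)=\hat H\phi(k)$.

For each integer $\lambda\ge1$, define an auxiliary LMS predictor by $\Theta_0=0$ and
$$\eta_k=\frac1{2\lambda+2\bar Pk},\qquad e(k)=y(k)-\Theta_k\phi(k),\qquad\Theta_{k+1}=\Theta_k+\eta_ke(k)\phi(k)^\top.$$

**Step 1: a good fit implies good prediction.** Let $n=y-\hat Hd$. If $|\phi(k)|^2\le\lambda+2\bar Pk$, then
$$\|\hat H-\Theta_{k+1}\|_F^2-\|\hat H-\Theta_k\|_F^2=-2\eta_ke^\top(e-n)+\eta_k^2|\phi|^2|e|^2\le\frac{|n|^2}\lambda-\eta_k|e|^2.$$
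Here the signals are evaluated at $k$, and we used $2\eta_ke^\top n\le|n|^2/\lambda+\lambda\eta_k^2|e|^2$. If the condition on $\phi$ holds for all $k<T$, summation gives
$$\sum_{k<T}\eta_k|e(k)|^2\le\|\hat H\|_2^2+\|y-\hat Hd\|_T^2/\lambda .\tag{14}$$

**Step 2: noise cannot be predicted.** Write $e(k)=v(k)+\mu(k)$. The noise $v(k)$ is independent of $\mu(k)$ and the past. Since $\eta_k\le1/(2\lambda)$, the Gaussian moment generating function shows that
$$\exp\Big(-\frac{\lambda}{\|V\|}\sum_{k<T}\eta_k\big(2v(k)^\top\mu(k)+|\mu(k)|^2\big)\Big)$$
is a supermartingale in $T$. By Ville's inequality, the probability that the sum ever falls below $-\lambda^{-1/2}$ is at most $e^{-\sqrt\lambda/\|V\|}$. This is summable in $\lambda$.

By the strong law, $\|v\|_k^2\ge\frac23k\operatorname{tr}V-\mathcal O(1)$ almost surely. Summation by parts gives
$$\sum_{k<T}\eta_k|v(k)|^2\ge b\log(1+\bar PT/\lambda)-\mathcal O(1/\lambda).$$
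Thus, almost surely, for all large $\lambda$ and all $T\ge1$,
$$\sum_{k<T}\eta_k|e(k)|^2\ge b\big(\log(\bar PT/\lambda)-1\big).\tag{15}$$

**Step 3: late regular runs never end.** Call a run starting at $\tau$ *regular* if $\|r_\tau\|_t^2\le2\bar Pt+\sqrt\tau$ throughout the run, including the time of its alarm if there is one.

Consider a test at time $T-1$ in a regular run with $\tau$ large. By Theorem 1, the deviations before $\tau$ have energy $\mathcal O(\tau^{1/4})$. So the left side of (4) is at most $3\bar PT$, and (14) applies whenever $\lambda\ge2\sqrt\tau$.

Every squared residual is at least $|y(0)|^2>0$. This settles candidates with $\psi(\hat H)\ge T^2$. For any other candidate, put $h=\|\hat H\|_2^2$. Then $h/b\le\Gamma h/30\le\frac1{15}\log T+\mathcal O(1)$, so
$$\lambda=\lfloor\bar PTe^{-2-h/b}\rfloor\ge T^{0.9}.$$
With this $\lambda$, (14) and (15) give $\|y-\hat Hd\|_T^2\ge b\lambda$. Consequently
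$$\psi(\hat H)\|y-\hat Hd\|_T^2\ge30e^{h/b}\lambda\ge4\bar PT,$$
and the test passes.

**Step 4: some late run is regular.** Condition on the initial state and all randomness used up to an alarm at time $k$. By Theorem 1, the state $(x,\xi_0)$ at time $k+1$ is almost surely $\mathcal O(\sqrt k)$. The conditional law of $(x(\tau),\xi_0(\tau))$ is Gaussian. As $k\to\infty$, its mean tends to zero and its covariance tends to the stationary covariance of the fallback loop. Since $W\succ0$, the law of $x(\tau)$ converges in total variation.

For the primary started from this limit law, $\sup_t(\|r\|_t^2-\frac32\bar Pt)$ is almost surely finite by hypothesis. The state $\xi_0(\tau)$ only adds $-K_0A_0^j\xi_0(\tau)$ to $r(\tau+j)$, and the energy of this term is tight. Hence the conditional probability that the next run is regular tends to one.

Whether a run is regular is known when it ends. By Lévy's conditional Borel–Cantelli lemma, infinitely many alarms would almost surely produce infinitely many regular runs. This contradicts Step 3.

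Finally, there are countably many possible restart times. From each one, the uninterrupted continuation has any given almost-sure property of the primary. So the last run has it too. Convergence of the expected cost follows from (6), as in Appendix D. ∎

## Appendix F. Proof of Lemma 7

Let $Y(z)=T^{-1/2}\sum_{j<T}y(j)z^j$. In this proof, constants implied by $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $m$.

It suffices to find an analytic $f$ with
$$f(0)=I,\qquad\|f\|_\infty\lesssim\bar L,\qquad\|fy\|_T^2\lesssim T/\varphi_m(\bar L).$$
Indeed, taking real parts of the coefficients preserves these properties. A de la Vallée-Poussin mean then gives a polynomial with the same first $T$ coefficients and at most three times the norm. Set $S=I-f$, and rescale $\bar L$ by a constant.

### F.1 Several inputs

Fix $0<\beta\le1$, and let $\Psi=YY^*+\beta I$ on the unit circle. We use spectral factorization (Wiener and Masani, 1957). There are a bounded analytic $f$ with real coefficients and a constant real matrix $\Sigma\succ0$ such that
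$$f(0)=I,\qquad f\Psi f^*=\Sigma,\qquad\log\det\Sigma=\oint\log\det\Psi .$$
Moreover, for real $b$, the row $g=b^\top f$ minimizes $\oint g\Psi g^*$ among square-summable causal rows with $g(0)=b^\top$.

For a unit vector $b$, put
$$\sigma_b(y)=(b^\top\Sigma b)^{1/2}=\min_g\big(\|gY\|_2^2+\beta\|g\|_2^2\big)^{1/2}.$$
The minimizer satisfies $\|g\|_\infty\le\sigma_b(y)/\sqrt\beta$, because $\beta ff^*\preceq\Sigma$. Using it for another sequence $y'$ gives
$$\sigma_b(y')\le\sigma_b(y)\big(1+\|y-y'\|_T/\sqrt{\beta T}\big).$$
So $\log\sigma_b$ is $(\beta T)^{-1/2}$-Lipschitz, and it concentrates at its mean as $T\to\infty$.

By rotational invariance, this mean does not depend on $b$. Apply this to the coordinate vectors and their normalized pairwise sums. It follows that a deterministic multiple of $\Sigma$ tends to $I$ in probability.

Also, $\det\Psi=\beta^{m-1}(\beta+|Y|^2)$ and $\|Y\|_2^2\to m$ in probability. Thus, with probability tending to one, $\det\Sigma\lesssim\beta^{m-1}$ and $\|\Sigma\|\lesssim\beta^{(m-1)/m}$. From $f\Psi f^*=\Sigma$ we get
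$$\|f\|_\infty^2\lesssim\beta^{-1/m},\qquad\|fy\|_T^2\le T\operatorname{tr}\Sigma\lesssim T\beta^{(m-1)/m}.$$
Take $\beta=\bar L^{-2m}$.

### F.2 One input

Fix $\ell\ge2$, put $h=\ell/T$, and let $T$ be large. The construction cancels, modulo $z^T$, most zeros of $Y$ that lie just inside the unit circle.

Give a zero $\zeta$ in the open unit disk the *mass* $\sigma_\zeta=-\log|\zeta|$. Call it *shallow* if $\sigma_\zeta\le2h$.

For any nonzero centered Gaussian variable $Z$ in $\mathbb C$, the difference $\log|Z|-\frac12\log\mathbb E|Z|^2$ has second moment $\mathcal O(1)$. Also, $\mathbb E|Y(z)|^2$ equals $1$ on the unit circle and is $\asymp1/\ell$ for $|z|\in\{e^{-h},e^{-2h},e^{-4h}\}$.

**Step 1: the shallow zeros have large total mass.** Let $M(s)=\oint\log|Y(e^{-s+\mathrm i\theta})|$. Jensen's formula gives $M(0)-M(s)=\sum_\zeta\min\{\sigma_\zeta,s\}$. We also have
$$2\min\{\sigma,h\}-\min\{\sigma,2h\}\le\sigma\mathbf 1_{\{\sigma\le2h\}}.$$
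So the shallow mass is at least $M(0)-2M(h)+M(2h)$. This equals $\frac12\log\ell$ plus a random variable with second moment $\mathcal O(1)$.

**Step 2: clusters can be discarded.** Put $a=e^{-4h}$ and $b_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$. For a shallow zero and $z=ae^{\mathrm i\theta}$, we have $|b_\zeta(z)|\ge1/4$. Hence
$$-\log|b_\zeta(z)|\asymp1-|b_\zeta(z)|^2=\frac{(1-|\zeta|^2)(1-a^2)}{|1-\bar\zeta z|^2}\asymp\frac{\sigma_\zeta h}{h^2+\operatorname{dist}(\theta,\arg\zeta)^2},$$
where the distance is measured along the circle.

Let $D(z)=-\sum_\zeta\log|b_\zeta(z)|$, summed over all zeros in the disk. By the Poisson–Jensen formula, $D(z)$ is the Poisson integral of $\log|Y|$ minus $\log|Y(z)|$. So $\mathbb ED(z)^2\lesssim\log^2\ell$ on $|z|=a$.

Divide the circle into arcs $\mathcal I$ of length $\asymp h$, with midpoints $\theta_{\mathcal I}$. Let $\mu_{\mathcal I}$ be the mass of the shallow zeros with argument in $\mathcal I$. The estimate above gives $\mu_{\mathcal I}\lesssim hD(ae^{\mathrm i\theta_{\mathcal I}})$.

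Discard the zeros in every arc with $\mu_{\mathcal I}>\ell h$. The expected discarded mass is at most
$$\sum_{\mathcal I}\frac{\mathbb E\mu_{\mathcal I}^2}{\ell h}\lesssim\frac{\log^2\ell}{\ell}\lesssim1.$$
Let $\mathcal B$ be the product of $b_\zeta$ over the remaining shallow zeros. By Step 1 and Markov's inequality, with probability at least $1/2$,
$$|\mathcal B(0)|\lesssim\ell^{-1/2},\qquad\|Y\|_2\le2.$$
Every arc now carries mass at most $\ell h$. Summing the estimate for $b_\zeta$ over the arcs gives $|1/\mathcal B|\le e^{\mathcal O(\ell)}$ on $|z|=a$.

**Step 3: cancellation.** The function $1/\mathcal B=\sum_jc_jz^j$ is analytic in $|z|<e^{-2h}$. Define
$$g(z)=a^{-T}\sum_{j\ge0}a^{|j-T|}c_ja^jz^j .$$
Then $g\equiv1/\mathcal B\pmod{z^T}$. By (P), $\|g\|_\infty\le a^{-T}e^{\mathcal O(\ell)}=e^{\mathcal O(\ell)}$.

Let $\Omega$ be the outer function with boundary modulus $1+|Y|$. It satisfies $|\Omega|\ge1$ in the disk and $|\Omega(0)|\le3$. Put
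$$f=\mathcal B(0)\Omega(0)\,g/\Omega .$$
Then $f(0)=1$, $\|f\|_\infty\le e^{\mathcal O(\ell)}$, and
$$fY\equiv\mathcal B(0)\Omega(0)\frac{Y}{\mathcal B\Omega}\pmod{z^T}.$$
The last fraction is analytic and bounded by one. Therefore $\|fy\|_T^2\lesssim T/\ell$. Take $\ell$ to be a small constant multiple of $\log\bar L$. ∎

## Appendix G. Proof of Theorem 8

In the nominal model, $y$ is white with covariance $I/8$ under every controller. The conditional mean of $x_2(k)$ given the observations up to time $k$ is $-2y(k)$. Completing the square gives
$$\mathbb E\big[|x(k+1)|^2+|u(k)|^2\big]=\tfrac{11}4m+2\,\mathbb E|u(k)-y(k)|^2 .\tag{16}$$
So $u=y$ is optimal, and every optimal controller satisfies $\mathbb E\|u-y\|_T^2=o(T)$.

Fix a nominal sample path $(y,u)$ and a strictly causal $S$. Apply the disturbance $v=y-Su$ to (8), with $x(0)=0$ and $w=0$. By induction on time, the loop reproduces the same $(y,u)$.

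*Part 1.* Apply Lemma 7 to $\sqrt8\,y$. For large $T$, with positive probability, its conclusion holds together with $\|u\|_T^2\ge T/16$ and $\bar L^2\|u-y\|_T^2\le T/\varphi_m(\bar L)$. On such a path,
$$\|v\|_T\le\|y-Sy\|_T+\bar L\|u-y\|_T\le(\sqrt{c_m}+1)\big(T/\varphi_m(\bar L)\big)^{1/2}.$$
This proves the bound on $\gamma(S)$.

*Part 2.* Fix $N$, and split $[0,NT)$ into $N$ blocks of length $T$. For large $T$, there is a path on which $u$ and $y$ have energy between $mT/16$ and $mT/4$ in every block.

Let $S$ send each block to the next by the rank-one map of least norm that takes the block of $u$ to the following block of $y$. Let it vanish on the last block and afterwards. This operator is strictly causal and has norm at most 2. On $[0,NT)$, the disturbance $v=y-Su$ vanishes outside the first block. Hence $\gamma(S)^2\ge N/4$, and $N$ is arbitrary. ∎

## Appendix H. Proof of Theorem 9

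Choose $\omega$ and a nonzero $b\in\mathbb C^m$ with $(I-H(e^{\mathrm i\omega}))b=0$. For $1/2<\alpha<1$, consider the plant with one complex state, that is, two real states,
$$x(k+1)=\alpha e^{-\mathrm i\omega}x(k)+w(k),\qquad y=\operatorname{Re}(bx)+v,$$
with identity noise covariances. Take $u_0=0$ and $u_1=y$. Assumptions 1 and 2 hold and $r=y$. So almost surely $d=r$ at all but finitely many times.

As $\alpha\uparrow1$, the power of $r$ tends to infinity. The power of $(I-H)r$ stays bounded, because
$$\frac{(I-H(z))b}{1-\alpha e^{-\mathrm i\omega}z}$$
is bounded on the unit circle uniformly in $\alpha$.

Fix a typical path $(r,d)$, and drive the loop with filter $H$ by $r^0=r-Hd$. Strict causality implies that the supervised loop reproduces $(r,d)$. By the ergodic theorem, $\|d\|_T^2/\|r^0\|_T^2$ tends to the ratio of the two powers. This ratio is unbounded as $\alpha\uparrow1$. ∎
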